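# Upper bounds from Miranda's theorem without LICQ: the exponent 3/2 for generic parametric families

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider global minimization over a box in $\mathbb R^n$ with $m$ smooth equality constraints, where $d=n-m\ge1$ and no feasible point lies on the boundary of the box. Füllner, Kirst and Stein obtain convergent upper bounds from Miranda's theorem if the Linear Independence Constraint Qualification (LICQ) holds at the minimal points. LICQ is generic for a single problem, but not for all members of a parametric family. We show that in generic families with at most $d^{3/2}/\sqrt2-5d/4$ parameters their test, applied in breadth-first order, is nevertheless optimal on every such member. That is, no valid procedure based on interval enclosures of the constraints and their derivatives reaches a better bound. The exponent $3/2$ cannot be improved. For $d\ge3600$, $m\ge5\sqrt d$ and at least $6d^{3/2}$ parameters we construct an open set of families, each of which contains a problem where the test never succeeds but a second-order procedure converges. The main step is a system of $c\le5\sqrt d$ quadratic equations in $c+d$ variables that has exactly one solution and stays solvable under all $C^2$-small perturbations.

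**Keywords** Feasibility verification · Convergent upper bounds · Theorem of Miranda · Genericity · Quadratic maps

**Mathematics Subject Classification** 90C26 · 90C31

## 1 Introduction

In this article we determine how far Miranda's theorem can be used to bound the minimal value $v^*$ of

$$P(B):\qquad \min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad x\in B,$$

from above. Here $B\subseteq\mathbb R^n$ is a box, $f$ is continuously differentiable, and $h=(h_1,\dots,h_m)$ is twice continuously differentiable near $B$, with $d:=n-m\ge1$. As in [10], we only consider problems whose feasible points lie in the interior of $B$.

Let $c(x):=m-\operatorname{rank}Dh(x)$. A feasible point is *regular* if $c(x)=0$, that is, if LICQ holds there. Füllner, Kirst and Stein [10] prove that a test based on Miranda's theorem yields convergent upper bounds if the globally minimal points are regular. They justify this hypothesis by its genericity [13]. If a whole family of problems has to be solved, however, nonregular points cannot be perturbed away, and their rank deficiency grows with the number of parameters. We therefore work with the following condition.

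**Assumption 1.1** For every feasible $x$ and every $\lambda\ne0$ with $\lambda^\top Dh(x)=0$, the quadratic form $\lambda^\top D^2h(x)$ has rank at least $2c(x)^2+c(x)$ on $\ker Dh(x)$.

This condition is void at regular points, and it admits rank deficiencies of order $\sqrt d$. It also admits isolated feasible points, at which the test of [10] fails. The question is whether another procedure could succeed in such cases. We prove the following.

- Under Assumption 1.1, no valid procedure based on enclosures reaches a better bound than the test of [10] applied in breadth-first order (Theorem 3.3).
- Assumption 1.1 holds for all members of a generic family with $p\le d^{3/2}/\sqrt2-5d/4$ parameters (Theorem 3.4).
- For $d\ge3600$, $m\ge5\sqrt d$ and $p\ge6d^{3/2}$, optimality fails on an open set of families (Theorem 4.6).

So, for these $d$ and $m$, the number of parameters up to which the test is generically optimal is of order $d^{3/2}$. The third statement is the main result.

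Verification by interval Newton methods [5,14] also aims at regular points, and the later articles [9,15] concern inequality constraints. Hamada, Hayano and Teramoto [11,12] classify the constraints that occur in generic families with few parameters and decide which constraint qualifications they satisfy. Franek, Ratschan and Zgliczyński [8] show that enclosures can only verify statements that survive perturbations. Franek and Krčál [6] characterize the zeros that survive continuous perturbations. The cone over the Hopf map is a known example of such a zero that is isolated although $d=1$, and Franek, Krčál and Wagner [7] study experimentally how typical zeros of this kind are. Hopf's construction from bilinear maps needs $c\ge d+2$ equations, which corresponds to order $d^2$ parameters. We need a different mechanism to reach $c=O(\sqrt d)$.

Our positive results build on the theory of quadratic maps. We use the index criterion from the book of Agrachev and Sachkov [1] and a variant of Arutyunov's notion of 2-normality [2]. Further conditions for the existence of regular or nontrivial zeros are given in [3,4]. We are not aware of an earlier bound of the above kind for verification procedures.

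Section 2 describes the procedures that we compare. Section 3 contains the positive results and Sect. 4 the construction. Section 5 closes with final remarks.

Throughout, $|\cdot|$ is the Euclidean norm and $\inf\emptyset=+\infty$. The *index* of a quadratic form is its number of negative eigenvalues. A *quadratic map* $Q$ has quadratic forms as components, so that $DQ(a)z=DQ(z)a$. It is *anisotropic* if $0$ is its only zero. A zero is *regular* if the derivative is surjective there. We use freely that a regular zero persists under $C^1$-small perturbations and that, by Brouwer's theorem, uniformly small continuous perturbations still have a zero nearby.

## 2 Valid upper bounds

We write $v(g)$ for the minimal value of $P(B)$ with $h$ replaced by $g$, and put

$$v_{\rm reg}:=\inf\{f(x)\mid x\text{ is a regular feasible point}\}\ \ge\ v^*.$$

### 2.1 The Miranda scheme

Algorithm 2 of [10] enlarges a given box, changes coordinates linearly, and checks Miranda's sign conditions on $m$ pairs of facets by a quadratically convergent bounding procedure. If they hold and the tested region lies in $B$, it returns an upper bound for $f$ on that region, computed by a convergent bounding procedure.

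By the *Miranda scheme* we mean the following method. Bisect $B$ repeatedly along longest edges, apply this algorithm to all resulting boxes in breadth-first order, and keep the smallest bound. This is the order used in [10, Sect. 5].

**Lemma 2.1** *The bounds of the Miranda scheme are valid, and their limit is at most $v_{\rm reg}$. If the feasible set is finite, the scheme never returns a finite bound.*

*Proof* Validity is [10, Theorem 3.2]. By [10, Lemma 4.2, Corollary 4.12], if all minimal points are regular, the test succeeds on all sufficiently small boxes of a nested bisection sequence containing a minimal point. The proof of that corollary shows that the tested regions shrink to this point. The test does not depend on $f$, and any regular feasible point $\hat x$ is the unique minimal point for the objective $|x-\hat x|^2$. Hence the limit is at most $f(\hat x)$.

The sign conditions yield a zero for each value of the remaining $d\ge1$ coordinates. A successful test therefore implies that there are infinitely many feasible points. □

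### 2.2 Arbitrary procedures

**Definition 2.2** An *enclosure procedure* is a deterministic method that knows $B$ and $f$ and accesses $h$ by queries. A query consists of a box $X\subseteq B$, possibly a point, an existing continuous partial derivative of some $h_j$ of any order $\ge0$, and a tolerance $\delta>0$. An admissible answer is an open interval that contains the range of this derivative on $X$ and is longer than that range by less than $\delta$. The procedure outputs numbers in $\mathbb R\cup\{+\infty\}$, each after finitely many queries. It is *valid* if all outputs are at least $v^*$, for all problems and all admissible answers.

The following argument is the one used in [8].

**Lemma 2.3** *Let a valid procedure output $\bar v$ for $P(B)$, and let $w\in C^\infty(\mathbb R^n,\mathbb R^m)$. Then $\bar v\ge v(h+tw)$ for all sufficiently small $t>0$.*

*Proof* For small $t$, the map $h+tw$ has no zero on the boundary of $B$, and the finitely many answers received so far are admissible for it. So $\bar v$ is also a possible output for $h+tw$. □

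## 3 Optimality of the Miranda scheme

### 3.1 A single problem

We use the following index criterion.

**Theorem 3.1** (from [1, Lemma 20.8]) *Let $Q:\mathbb R^N\to\mathbb R^c$ be a quadratic map such that $\lambda^\top Q$ has index at least $c$ for every $\lambda\neq0$. Then $Q$ has a regular zero.*

For feasible $x$, let $C(x)$ be the set of unit vectors $\lambda$ such that $\lambda^\top Dh(x)=0$ and $\lambda^\top D^2h(x)$ has index at most $2c(x)-1$ on $\ker Dh(x)$. Sets of this type, with a smaller index bound, underlie the notion of 2-normality in [2].

**Lemma 3.2** *Under Assumption 1.1 there is $w\in C^\infty(\mathbb R^n,\mathbb R^m)$ with $\lambda^\top w(x)>0$ for all feasible $x$ and all $\lambda\in C(x)$.*

*Proof* We first show that the graph of $C$ is closed. Let $(x_\nu,\lambda_\nu)\to(x,\lambda)$ with $\lambda_\nu\in C(x_\nu)$. We may assume that $c(x_\nu)=c'$ is constant and that the kernels of $Dh(x_\nu)$ converge. Their limit has codimension $c-c'$ in $\ker Dh(x)$, where $c=c(x)$. The index of $\lambda^\top D^2h(x)$ on the limit is at most $2c'-1$. On $\ker Dh(x)$ it is thus at most $2c'-1+(c-c')\le2c-1$.

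Next, suppose that $0\in\operatorname{conv}C(x)$. The set $C(x)$ lies in a space of dimension $c$. By Carathéodory's theorem there is $\lambda\in C(x)$ such that $-\lambda$ is a positive combination of at most $c$ elements of $C(x)$. The index is subadditive, so $\lambda^\top D^2h(x)$ has rank at most $(c+1)(2c-1)=2c^2+c-1$ on the kernel. This contradicts Assumption 1.1.

Hence some vector $w_x$ has a positive inner product with all elements of $C(x)$. Since the graph is compact, it has this property for all nearby feasible points as well. A smooth partition of unity combines the vectors $w_x$ into $w$. □

Perturbing $h$ by $w$ removes all feasible points that the Miranda scheme cannot approach.

**Theorem 3.3** *Under Assumption 1.1, no valid procedure outputs a number below $v_{\rm reg}$. In particular, if the bounds of some valid procedure converge to $v^*$, then so do those of the Miranda scheme.*

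*Proof* Take $w$ from Lemma 3.2. By Lemmas 2.1 and 2.3 it suffices to show $\liminf_{t\downarrow0}v(h+tw)\ge v_{\rm reg}$. So let $t_\nu\downarrow0$ and $x_\nu\to x$ in $B$ with $h(x_\nu)=-t_\nu w(x_\nu)$. We prove that $x$ is a limit of regular feasible points. We may assume $c:=c(x)\ge1$.

Choose linear isometries $J_\nu$ from $\mathbb R^d$ into $\ker Dh(x_\nu)$. Along a subsequence they converge to some $J$, whose range has codimension $c$ in $\ker Dh(x)$. Let $\Pi$ be the orthogonal projection onto the $c$-dimensional space $Z=\ker Dh(x)^\top$, and put

$$Q(y):=\tfrac12\Pi D^2h(x)[Jy,Jy],\qquad \bar w:=\Pi w(x).$$

A unit vector $\lambda\in Z$ with $\lambda^\top\bar w\le0$ is not in $C(x)$, so $\lambda^\top Q$ has index at least $2c-c=c$. Therefore the map $(y,s)\mapsto Q(y)-|s|^2\bar w$, with $s\in\mathbb R^c$, satisfies the hypothesis of Theorem 3.1. Let $(y,s)$ be a regular zero of it.

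If $s\ne0$, the range of $DQ(y)$ contains $2Q(y)=2|s|^2\bar w$. So $DQ(y)$ is surjective, and $y/|s|$ is a regular zero of $Q-\bar w$. If $s=0$, then $y$ is a regular zero of $Q$. Thus $Q-\delta\bar w$ has a regular zero for small $\delta>0$, and by scaling so has $Q-\bar w$. In both cases the map

$$\Phi(y,\omega):=-w(x)+Dh(x)\omega+\tfrac12D^2h(x)[Jy,Jy],\qquad (y,\omega)\in\mathbb R^d\times\mathbb R^n,$$

has a regular zero.

Since $Dh(x_\nu)J_\nu=0$, the maps

$$\Phi_\nu(y,\omega):=t_\nu^{-1}h\big(x_\nu+\sqrt{t_\nu}\,J_\nu y+t_\nu\omega\big)$$

converge to $\Phi$ in $C^1$ on compact sets. For large $\nu$ they have regular zeros in a fixed bounded set. These give regular zeros of $h$ that converge to the interior point $x$ of $B$. □

### 3.2 Generic families

A *$p$-parameter family* is a $C^\infty$ map $h(x,\tau)$ defined near $B\times[-1,1]^p$. Its members are the maps $h(\cdot,\tau)$ with $\tau\in[-1,1]^p$. Families carry the $C^2$ norm on $B\times[-1,1]^p$.

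**Theorem 3.4** *Let*

$$p\le(c-1)d+\tfrac12\max\{0,d-2c^2\}^2\qquad\text{for all }c=1,\dots,m.\tag{1}$$

*Then the $p$-parameter families all of whose members satisfy Assumption 1.1 form an open and dense set. Condition (1) holds if $p\le d^{3/2}/\sqrt2-5d/4$.*

*Proof* Let $\Sigma_c$ be the semialgebraic set of triples $(h(x),Dh(x),D^2h(x))$ that have $h(x)=0$ and rank deficiency $c$ and violate Assumption 1.1.

The first two requirements have codimension $m+c(d+c)$. For a fixed line $\mathbb R\lambda$, the third says that a form on a space of dimension $d+c$ has nullity at least $j=d-2c^2+1$. For $j\ge1$ this has codimension $j(j+1)/2$. The lines form a set of dimension $c-1$. Hence

$$\operatorname{codim}\Sigma_c-n\ \ge\ (c-1)d+(c^2-c+1)+\tfrac12\max\{0,d-2c^2\}^2\ >\ p.$$

Let $q$ range over the polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree at most two. The map that sends $(x,\tau,q)$ to the triple of $h(\cdot,\tau)+q$ at $x$ is a submersion. So the preimage of $\Sigma:=\bigcup_c\Sigma_c$ is a finite union of manifolds of codimension greater than $n+p$. Its projection to the space of all $q$ has measure zero, which proves density.

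Openness follows once $\Sigma$ is closed. As in Lemma 3.2, suppose that the deficiency rises from $c'$ to $c$ in a limit. Then the limiting form has rank at most $2c'^2+c'-1+2(c-c')\le2c^2+c-1$, so the limit lies in $\Sigma$.

Finally, put $\gamma=\sqrt{d/2}$. For $c\ge\gamma$, the right-hand side of (1) is at least $(\gamma-1)d$. For $c=\gamma-s$ with $s>0$ we have $d-2c^2\ge2\gamma s$, so it is at least $(\gamma-1-s+s^2)d\ge(\gamma-5/4)d$. □

For instance, with $d=100$ condition (1) allows $602$ parameters, whatever the number of constraints.

## 4 Verifiable feasible points beyond Miranda's theorem

We call a quadratic map $Q:\mathbb R^N\to\mathbb R^c$ *stable* if every map that is sufficiently close to $Q$ in $C^2([-1,1]^N)$ has a zero in $[-1,1]^N$. Our aim is a stable anisotropic map with $N=c+d$ and $c\le5\sqrt d$.

We start from a map $Q_0$ with many singular lines of zeros and remove them all by a small term $\varepsilon Q_1$. The lines are arranged so that every affine perturbation, unless it comes from a translation of the variables, creates a regular zero near one of them.

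### 4.1 A sufficient condition for stability

Given quadratic maps $Q_0,Q_1:\mathbb R^N\to\mathbb R^c$, a *fold* is a pair $(z,\lambda)$ with

$$Q_0(z)=0,\qquad \ker DQ_0(z)^\top=\mathbb R\lambda,\qquad \lambda^\top Q_1(z)>0.$$

**Lemma 4.1** *Suppose that the following conditions hold.*

*(A) If $\Lambda\in\mathbb R^{c\times N}$ satisfies $\lambda^\top\Lambda z=0$ for all folds, then $\Lambda=DQ_0(a)$ for some $a$.*

*(B) If $w\in\mathbb R^c$ satisfies $\lambda^\top w\ge0$ for all folds, then $w=0$.*

*Then $Q=Q_0+\varepsilon Q_1$ is stable for all sufficiently small $\varepsilon>0$.*

*Proof* Let $\mathcal T$ be a complement of $\{DQ_0(a)\mid a\in\mathbb R^N\}$ in $\mathbb R^{c\times N}$, and put

$$S:=\{(\Lambda,w)\in\mathcal T\times\mathbb R^c\mid |\Lambda|^2+|w|=1\}.$$

For each $(\Lambda,w)\in S$ there is a fold such that $t^2\lambda^\top Q_1(z)+t\lambda^\top\Lambda z+\lambda^\top w$ has a simple root $t\neq0$. Indeed, for $w\ne0$ we choose a fold with $\lambda^\top w<0$ by (B). For $w=0$ we choose one with $\lambda^\top\Lambda z\neq0$ by (A).

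Evaluating $\varepsilon^{-1}(Q+\varepsilon\Lambda+\varepsilon w)$ at $tz+\varepsilon\zeta$ gives a polynomial in $(t,\zeta,\varepsilon,\Lambda,w)$. At $\varepsilon=0$ it equals

$$tDQ_0(z)\zeta+t^2Q_1(z)+t\Lambda z+w.$$

The range of $DQ_0(z)$ is $\lambda^\perp$, so this map of $(t,\zeta)$ has a regular zero. That zero persists for nearby $(\varepsilon,\Lambda,w)$. By compactness of $S$, for all small $\varepsilon>0$ each of the maps

$$Q+\varepsilon\Lambda+\varepsilon w,\qquad(\Lambda,w)\in S,\tag{2}$$

has a regular zero. We fix such an $\varepsilon$, so small that the matrices $DQ(a)$ and $\mathcal T$ still span $\mathbb R^{c\times N}$. Again by compactness, there are $R,\eta_1>0$ such that every continuous map within $\eta_1$ of one of the maps (2) on the ball $|z|\le R$ has a zero there.

Now let $\|g-Q\|_{C^2}\le\eta$ with $\eta$ small. Choose a linear map $\Xi$ with $DQ(\Xi M)-M\in\mathcal T$ for all $M\in\mathbb R^{c\times N}$. By Brouwer's theorem, $a\mapsto\Xi(DQ(a)-Dg(a))$ has a fixed point $a=O(\eta)$. It satisfies $Dg(a)\in\mathcal T$, and both $g(a)$ and $Dg(a)$ are $O(\eta)$.

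If $g(a)=0$, we are done. Otherwise we can write $(Dg(a),g(a))=(\rho\varepsilon\Lambda,\rho^2\varepsilon w)$ with $(\Lambda,w)\in S$ and $0<\rho=O(\sqrt\eta)$. Taylor's theorem gives

$$\rho^{-2}g(a+\rho z)=Q(z)+\varepsilon\Lambda z+\varepsilon w+O(\eta)\qquad\text{for }|z|\le R.$$

Hence $g$ has a zero if $\eta$ is small enough. □

### 4.2 Construction of the system

Let $d\ge3600$ and put

$$k=\big\lfloor\sqrt{d/6}\big\rfloor+1,\quad r=\Big\lceil\frac d{k-1}\Big\rceil+1,\quad e=(k-1)(r-1)-d,\quad L=4k-1.$$

Then $k\ge25$, $r\ge4k$ and $0\le e\le k-2$. The variables are $z=(u,y)$, where $u=(u_1,\dots,u_L,t)$ and $y$ is a $k\times r$ matrix with rows $y_1,\dots,y_k\in\mathbb R^r$.

**Cells** We partition the entries of $y$ into $k+e\le2k-2$ *cells*. Each of the rows $2,\dots,k$ is a cell, and row 1 is cut into $e+1$ cells with at least two entries each. Cutting row 1 only serves to obtain the prescribed value of $d$. We write $y_I$ for the part of $y$ in cell $I$, and $\#I$ for the size of $I$.

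**Vertices** Put $G_a(u):=u_a(u_a-t)$ for $a=1,\dots,L$. The zeros of $G$ are the multiples of the *vertices* $s\in\{0,1\}^L\times\{1\}$, which we identify with subsets of $\mathbb Z/L\mathbb Z$. The derivative of $G$ at $s$ with respect to $(u_1,\dots,u_L)$ is diagonal with entries $\pm1$. So for $g\in\mathbb R^L$ there is a unique vector $\xi_s(g)\in\mathbb R^L\times\{0\}$ with $DG(s)\xi_s(g)=-g$, and $|\xi_s(g)|=|g|$.

For $\delta=1,\dots,2k-1$, the $L$ pairs $\{a,a+\delta\}$ and the singleton $\{\delta\}$ form a basis of $\mathbb R^{L+1}$. Indeed, the pairs are independent because $L$ is odd, and they lie in the hyperplane $\sum u_a=2t$, while the singleton does not. These $2k-1$ bases are disjoint. We call one of them $E$ and assign a different one, $V_I$, to each cell $I$.

Let $\pi_\beta(u)$, $\beta\in E$, be the coordinates of $u$ in the basis $E$. A vertex outside $E$ has at least three nonzero coordinates, because no three vertices of a cube are collinear.

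**Arcs** We identify the $4k$ elements of $E$ with the arcs of a directed graph on the rows. It consists of the cycle $2\to3\to\dots\to k\to2$, the arc $2\to1$, and $3k$ further arcs. These join distinct pairs of nonconsecutive rows of opposite parity among $3,\dots,k-1$, of which there are enough since $k\ge25$.

The underlying graph is simple. It has no triangle, since only the arc $k\to2$ can join rows of equal parity, and its ends have no common neighbor. Every row is the head of an arc, and for every arc there is an arc disjoint from it. The size of each cell exceeds the degree of its row. We fix an arc $\alpha$ that does not meet row 1.

**The bilinear equations** For $\beta\ne\alpha$ choose linearly independent diagonal $r\times r$ matrices $\Theta_\beta$ of trace zero, which is possible since $r\ge4k$. Let $\Theta_\alpha$ be $\kappa$ times the identity, where $0<\kappa\le1$ will be small. Then all $\Theta_\beta$ are linearly independent. For an arc $\beta=(i\to j)$ put $A_\beta y:=\Theta_\beta(y_i-2y_j)$, and define

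$$H(u,y):=\sum_{\beta\in E}\pi_\beta(u)A_\beta y=:\sum_{l=1}^kN_l(u)y_l\ \in\mathbb R^r.$$

The matrices $N_l(u)$ are diagonal, so $H_q$ involves only column $q$ of $y$.

A vertex $s$ *touches* row $l$ if $l$ is an end of an arc $\beta$ with $\pi_\beta(s)\neq0$. For generic $\Theta_\beta$, $\beta\neq\alpha$, and all small $\kappa$, the matrix $N_l(s)$ is invertible whenever $s$ touches $l$. In fact, either only $\alpha$ contributes to it, or each diagonal entry at $\kappa=0$ is a nonzero linear function of the other $\Theta_\beta$. We fix such matrices $\Theta_\beta$, $\beta\neq\alpha$. In particular, they are invertible.

**The points $y^s$** Let $s\in V_I$. As the graph has no triangle, $s$ touches at least four rows. Among them we choose three rows $l_1,l_2,l_3$ that do not contain $I$, with $l_1,l_2\ne1$. We set $y_I=0$, choose the remaining entries outside row $l_3$ generically, and solve $H(s,y)=0$ for row $l_3$. After scaling, this gives a point $y^s$ with $|y^s|\le1$ whose entries outside $I$ are nonzero and for which the $r$ quotients

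$$\big(N_{l_1}(s)^{-1}y^s_{l_1}\big)_q\Big/\big(N_{l_2}(s)^{-1}y^s_{l_2}\big)_q,\qquad q=1,\dots,r,\tag{3}$$

are distinct.

**The norm equations** A unique combination of the monomials $u_at$ and $u_au_b$, $a<b$, takes prescribed values on the singletons and pairs. For each cell $J$ we define quadratic forms $a_J(u)$ and $b_J(u)$ by the following values.

| Vertex $s$ | $a_J(s)$ | $b_J(s)$ |
|---|---|---|
| arc $i\to j$ in $E$, with $J$ equal to row $i$ | $4\,\#J$ | $1$ |
| arc $i\to j$ in $E$, any other $J$ | $\#J$ | $0$ |
| $s\in V_J$ | $0$ | $1$ |
| $s\in V_I$, $I\ne J$ | $\lvert y^s_J\rvert^2$ | $0$ |
| any other singleton or pair | $-1$ | $0$ |

Note that the tail of an arc is never row 1, so it is a cell. We then subtract from $a_J$ a large multiple of $(\sum u_a-t)(\sum u_a-2t)$. This keeps the listed values and achieves $a_J\le-1$ at all remaining vertices. The listed values lie in $[-1,4r]$, so the coefficients of $a_J$ can be bounded independently of $\kappa$.

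Finally, we put $F_J(u,y):=|y_J|^2-a_J(u)$ and

$$Q_0:=(G,F,H),\qquad Q_1:=(0,(b_J)_J,0).$$

There are $N=L+1+kr$ variables and $c=L+k+e+r$ equations. Hence $N-c=d$, and

$$c\le6(k-1)+\frac d{k-1}+5\le\sqrt{24d}+6\le5\sqrt d.\tag{4}$$

### 4.3 Properties of the system

We write vectors in $\mathbb R^c$ as $w=(w^G,w^F,w^H)$ and multipliers as $\lambda=(\lambda^G,\nu,\mu)$. For a vertex $s$ let $M_s:=\{y\mid Q_0(s,y)=0\}$. For an arc $\gamma=(i\to j)$, a point of $M_\gamma$ is obtained by choosing $y_J$ on the sphere $|y_J|^2=\#J$ for every cell outside row $i$ and setting $y_i=2y_j$. We call the rows other than $i$ and $j$ *free* for $\gamma$.

**Lemma 4.2**

*(a) For each arc $\gamma=(i\to j)$ and each $y\in M_\gamma$ there is a fold at $(\gamma,y)$. It has $\mu=-2\Theta_\gamma^{-1}y_i$, and $\nu$ equals $1$ on row $i$, $-4$ on the cells of row $j$, and $0$ elsewhere.*

*(b) For $s\in V_I$ and each $y\in M_s$ near $y^s$ there is a fold at $(s,y)$. It has $\mu=0$, and $\nu$ is the unit vector of $I$. The $q$-th columns of these points $y$ cover a relatively open subset of the space of columns that vanish on $I$ and satisfy $H_q(s,\cdot)=0$.*

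*(c) $Q_0+\varepsilon Q_1$ is anisotropic for small $\varepsilon>0$.*

*Proof* Consider a zero $z=(s,y)$ of $Q_0$. The solutions of $\lambda^\top DQ_0(z)=0$ correspond bijectively to those of $\nu^\top D_yF+\mu^\top D_yH=0$. Indeed, the derivatives with respect to $u_1,\dots,u_L$ determine $\lambda^G$, and the derivative with respect to $t$ then vanishes because $DQ_0(z)z=0$.

(a) The free rows force $\nu_J=0$ on their cells. Row $i$ gives $\Theta_\gamma\mu=-2\nu_iy_i$. Row $j$ then gives $\nu_J=-4\nu_i$ on its cells. With $\nu_i=1$ we obtain $\lambda^\top Q_1=1$.

(b) Fix a column $q$. We claim that $F_J$, $J\ne I$, and $H_{q'}$, $q'\ne q$, have independent gradients at $y^s$ with respect to the entries outside $I$ and outside column $q$. A dependence $(\nu,\mu)$ satisfies

$$\mu_{q'}=-2\nu_l\big(N_l(s)^{-1}y^s_l\big)_{q'}\qquad\text{for }l=l_1,l_2\text{ and }q'\neq q.$$

Since the quotients (3) are distinct, $\mu=0$. Every cell $J\ne I$ has a nonzero entry outside column $q$, so $\nu=0$. This proves the claim.

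The statement on the columns now follows from the implicit function theorem. Moreover, $H_q(s,\cdot)$ is nonzero and depends only on column $q$. So near $y^s$ the only dependence among all gradients is $D_yF_I=0$. Again $\lambda^\top Q_1=1$.

(c) At a zero with $t=0$ we get $u=0$ and then $y=0$. Otherwise we may scale $u$ to be a vertex. If this is an arc $i\to j$, then $H=0$ gives $y_i=2y_j$, and the combination $\nu$ of the norm equations from (a) reads $\varepsilon=0$. If it lies in $V_I$, equation $I$ reads $|y_I|^2+\varepsilon=0$. At all other vertices, $a_J-\varepsilon b_J<0$ for small $\varepsilon$. □

For a fold at $z=(s,y)$ we can eliminate $\lambda^G$. Adding $DQ_0(z)(\xi,0)$ to $w$ does not change $\lambda^\top w$. With $a=(a_J)_J$ this yields

$$\lambda^\top w=\nu^\top\big(w^F-Da(s)\xi\big)+\mu^\top\big(w^H+H(\xi,y)\big),\qquad\xi=\xi_s(w^G).\tag{5}$$

For a fixed arc, the vectors $\mu$ in Lemma 4.2(a) span $\mathbb R^r$ and occur with both signs.

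**Lemma 4.3** *Condition (A) holds.*

*Proof* Let $\lambda^\top\Lambda z=0$ for all folds. All derivatives of $Q_0$ share this property, so we may add them to $\Lambda$. We use (5) with $w=\Lambda z$ and reduce $\Lambda$ to zero in four steps.

*Step 1: $\Lambda^G$ does not depend on $y$.* Fix an arc $\gamma$ and the two rows of a point of $M_\gamma$ that belong to it. This fixes $\mu$. Let $y'$ be the part of $y$ in the free rows. Then (5) is a quadratic polynomial in $y'$ that vanishes on a product of spheres. Changing the signs of single cells shows that its linear part is zero and that its quadratic part has the form $\sum_Jc_J|y_J|^2$. This quadratic part is

$$\mu^\top\sum_{\beta}\pi_\beta\big(\xi'(y')\big)A_\beta y',\qquad \xi'(y'):=\xi_\gamma\big(\Lambda^G(0,y')\big).$$

If $y'$ is supported in one cell $J$, only the arcs at its row contribute. There are fewer than $\#J$ of them, so some such $y'\ne0$ annihilates all their coefficients $\pi_\beta(\xi'(y'))$. Hence $c_J=0$. Varying $\mu$, we obtain

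$$\sum_{\beta\neq\gamma}\pi_\beta\big(\xi'(y')\big)A_\beta y'=0\qquad\text{for all }y'.$$

If all free entries equal 1, each $A_\beta y'$, $\beta\ne\gamma$, is a nonzero multiple of the diagonal of $\Theta_\beta$. So these vectors are independent for that $y'$, and hence for generic $y'$. It follows that $\xi'(y')\in\mathbb R\gamma$. Its last entry is zero, so $\xi'=0$. Every row is free for some arc, and therefore $\Lambda^G(0,y)=0$ for all $y$.

*Step 2: reduction to $\Lambda^G=0$ and $\Lambda^H(0,\cdot)=0$.* Put $\xi^\gamma:=\xi_\gamma(\Lambda^G(\gamma,0))$. The linear part of the polynomial in Step 1 is now

$$\nu^\top\Lambda^F(0,y')+\mu^\top\big(\Lambda^H(0,y')+H(\xi^\gamma,y')\big).$$

It vanishes for $\mu$ and for $-\mu$, with the same $\nu$. Therefore

$$\Lambda^H(0,y')+H(\xi^\gamma,y')=0\quad\text{for all }y'\text{ supported in the rows free for }\gamma.\tag{6}$$

If row $l$ is free for both $\gamma$ and $\gamma'$, this gives $N_l(\xi^\gamma)=N_l(\xi^{\gamma'})$. By the independence of the $\Theta_\beta$, we get $\pi_\beta(\xi^\gamma)=\pi_\beta(\xi^{\gamma'})$ for all arcs $\beta$ at $l$.

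For each $\beta$ choose an arc $\beta'$ disjoint from it, and define $\hat u$ by $\pi_\beta(\hat u):=\pi_\beta(\xi^{\beta'})$. If $\gamma\neq\beta$, some end of $\beta$ is free for both $\gamma$ and $\beta'$, so $\pi_\beta(\xi^\gamma)=\pi_\beta(\hat u)$. Thus $\xi^\gamma-\hat u\in\mathbb R\gamma$, and

$$DG(\hat u)\gamma=DG(\gamma)\hat u=DG(\gamma)\xi^\gamma=-\Lambda^G(\gamma,0)\qquad\text{for all }\gamma\in E.$$

After adding $DQ_0(\hat u,0)$ to $\Lambda$ we have $\Lambda^G=0$. For the new $\Lambda$ all $\xi^\gamma$ vanish, and (6) yields $\Lambda^H(0,\cdot)=0$.

*Step 3: $\Lambda^F_I$ depends only on $y_I$.* For $s\in V_I$, formula (5) gives $\Lambda_I^F(s,y)=0$ at the points of Lemma 4.2(b). Changing the signs of columns maps these points to folds with the same $\nu$ and $\mu$. So $\Lambda^F_I(s,0)=0$, and the contribution $\varphi_q$ of each column $q$ to $\Lambda^F_I$ vanishes separately at these points. Since $V_I$ is a basis, $\Lambda^F_I(\cdot,0)=0$.

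Let $Y_q$ be the space of $q$-th columns that vanish on $I$. By Lemma 4.2(b), $\varphi_q$ vanishes on the kernel of $H_q(s,\cdot)$ in $Y_q$. Suppose that $\varphi_q\ne0$ on $Y_q$. Then $H_q(u,\cdot)$ is a multiple of $\varphi_q$ on $Y_q$ for all $u\in V_I$, and hence for all $u$. But two disjoint arcs that avoid the row of $I$ give independent forms on $Y_q$. So $\varphi_q=0$ on $Y_q$ for every $q$.

*Step 4.* By Step 3, adding a suitable $DQ_0(0,\hat y)$ achieves $\Lambda^F=0$. This leaves $\Lambda^G$ unchanged and adds $H(u,\hat y)$ to $\Lambda^H$, which still depends only on $u$. Now (5) reads $\mu^\top\Lambda^H(\gamma,0)=0$ at the folds over $\gamma$. So $\Lambda^H$ vanishes on the basis $E$, and $\Lambda=0$. □

The small factor $\kappa$ is needed for the second condition.

**Lemma 4.4** *Condition (B) holds if $\kappa$ is sufficiently small.*

*Proof* Let $\lambda^\top w\ge0$ for all folds. Put $\omega:=|w^G|$, and let $W_l$ be the sum of the $w^F_J$ over the cells of row $l$. By $C$ we denote constants that do not depend on $w$ and $\kappa$.

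By (5), the folds of Lemma 4.2(b) give $w_I^F\ge-C\omega$ for all $I$. For an arc $\gamma=(i\to j)$ we average (5) over $y$ and $-y$, which removes $w^H$. This gives

$$W_i-4W_j+\mu^\top H(\xi,y)\ge-C\omega\qquad\text{for all }y\in M_\gamma,\tag{7}$$

where $\xi=\xi_\gamma(w^G)$. For $\gamma\ne\alpha$ we have $|\mu^\top H(\xi,y)|\le C\omega$. For $\gamma=\alpha$ we have

$$\mu^\top H(\xi,y)=-\frac2\kappa U(\xi,y),\qquad U(\xi,y):=\sum_{\beta\neq\alpha}\pi_\beta(\xi)\,y_i^\top A_\beta y.$$

Neither $U$ nor $M_\alpha$ depends on $\kappa$.

The mean of $U(\xi,\cdot)$ over the product of spheres $M_\alpha$ is zero. The terms with a free row have mean zero by symmetry. The others are multiples of $y_j^\top\Theta_\beta y_j$, where $y_j$ is uniform on a sphere and $\Theta_\beta$ has trace zero.

Consequently, $4W_j-W_i\le C\omega$ holds for every arc $i\to j$, including $\alpha$. Choosing an arc whose head maximizes $W_l$ gives $\max_lW_l\le C\omega$. Together with the lower bounds on the $w^F_I$, this shows $|w^F|\le C\omega$. Then (7) implies

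$$\max_{y\in M_\alpha}U(\xi,y)\le C\kappa\omega,\qquad\xi=\xi_\alpha(w^G).\tag{8}$$

On the other hand, consider any $\xi\neq0$ with last entry zero. Then $\pi_\beta(\xi)\neq0$ for some $\beta\neq\alpha$. This arc has an end $l$ that is free for $\alpha$, and $N_l(\xi)\ne0$ by the independence of the $\Theta_\beta$. The part of $U$ that involves row $l$ is $y_i^\top N_l(\xi)y_l$. So $U(\xi,\cdot)$ does not vanish identically on $M_\alpha$, and since its mean is zero, its maximum is positive. By compactness, this maximum is at least $c_0|\xi|$ with $c_0>0$ independent of $\kappa$.

For small $\kappa$, (8) therefore forces $\omega=0$, and thus $w^F=0$. Finally, (5) gives $\mu^\top w^H\ge0$ for all $\mu$ in Lemma 4.2(a), so $w^H=0$. □

Combining (4) with Lemmas 4.1–4.4, we obtain the desired system.

**Theorem 4.5** *For every $d\ge3600$ there is a stable anisotropic quadratic map $Q:\mathbb R^{c+d}\to\mathbb R^c$ with $c\le5\sqrt d$.*

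### 4.4 An open set of families

It remains to show that problems close to this system cannot be perturbed out of a family with $6d^{3/2}$ parameters.

**Theorem 4.6** *Let $d\ge3600$, $m\ge5\sqrt d$, $p\ge6d^{3/2}$ and $B=[-1,1]^n$. There are a valid procedure that queries derivatives of order at most two, and a nonempty open set of $p$-parameter families, with the following property. Each of these families has a member with exactly one feasible point, which is interior. For this member and every objective $f$, the bounds of the procedure converge to $v^*$, while the Miranda scheme never returns a finite bound.*

*Proof* Take $Q$ from Theorem 4.5 and put $N=c+d$. Write $x=(z,z')\in\mathbb R^N\times\mathbb R^{m-c}$ and $h^0(x):=(Q(z),z')$.

Let $h$ be close to $h^0$ in $C^2(B)$. For each $z$, its last $m-c$ equations have a unique solution $z'=\phi(z)$, and $\phi$ is small in $C^2$. Substituting it into the first $c$ components gives a map $g$ that is close to $Q$ in $C^2$. Since $Q$ is stable, there is $\eta_0>0$ such that $\|h-h^0\|_{C^2(B)}<\eta_0$ implies feasibility.

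The procedure uses grids on $B$ whose mesh sizes and query tolerances tend to zero. It outputs $+\infty$ until the enclosures prove $\|h-h^0\|_{C^2(B)}<\eta_0$. This happens eventually whenever the inequality is true. From then on, it outputs the largest of convergent upper bounds for $f$ on those grid boxes where the enclosures of all $h_j$ contain zero. This procedure is valid. If the inequality holds and the feasible point is unique, these boxes shrink to that point, and the outputs converge to $v^*$.

Since $DQ(a)a=2Q(a)\neq0$ for $a\ne0$, the matrices $DQ(a)$ form a space of dimension $N$. Let $\mathcal T'$ be a complement of it in $\mathbb R^{c\times N}$. Then

$$\dim(\mathcal T'\times\mathbb R^c)=c(c+d)-d\le5d^{3/2}+25d\le p.$$

Choose a linear surjection $\tau\mapsto(\Lambda(\tau),w(\tau))$ from $\mathbb R^p$ onto $\mathcal T'\times\mathbb R^c$, and consider the family

$$(x,\tau)\mapsto\big(Q(z)+\Lambda(\tau)z+w(\tau),\ z'\big).$$

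Let $h$ be any family that is sufficiently close to this one. Eliminating $z'$ as above gives a map $g(z,\tau)$ that is $C^2$-close to $g^0(z,\tau)=Q(z)+\Lambda(\tau)z+w(\tau)$. The map $(g^0,D_zg^0)$ has a regular zero at the origin. Hence $(g,D_zg)$ vanishes at some $(z^*,\tau^*)$ near the origin. By Taylor's theorem,

$$|g(z,\tau^*)|\ge|Q(z-z^*)|-\eta|z-z^*|^2\qquad\text{for all }z\in[-1,1]^N,$$

where $\eta$ is small if the neighborhood of the family is small. As $Q$ is anisotropic, $z^*$ is the only zero of $g(\cdot,\tau^*)$.

So $h(\cdot,\tau^*)$ has exactly one feasible point, which is close to the origin, and $\|h(\cdot,\tau^*)-h^0\|_{C^2(B)}<\eta_0$. The procedure converges for this member, and the Miranda scheme fails by Lemma 2.1. □

## 5 Final remarks

For $d\ge3600$ and $m\ge5\sqrt d$, Theorems 3.3, 3.4 and 4.6 show that the Miranda scheme is generically optimal up to $d^{3/2}/\sqrt2-5d/4$ parameters, and is not from $6d^{3/2}$ parameters on. We have not optimized the constants. A restriction on $m$ of this order is necessary, since for $m\le\sqrt d/2$ condition (1) holds for all $p\le d^2/8$. We do not determine the threshold for such small $m$.

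The failure in Theorem 4.6 does not depend on the way in which boxes are enlarged, transformed or selected. It affects every test whose success implies a zero on each member of a continuum of disjoint slices. This includes an extension of Miranda's theorem to parallelepipeds, as suggested in [10, Sect. 6].

The rank bound in Assumption 1.1 has the right order as well. Stability and anisotropy are open properties of $Q$. By the dimension count in the proof of Theorem 3.4, for a generic $Q$ every form $\lambda^\top Q$ with $\lambda\neq0$ has nullity less than $c$. So we may assume in Theorem 4.5 that all these forms have rank at least $d\ge c^2/25$. Theorem 3.3 thus becomes false if $2c^2+c$ is replaced by $c^2/25$.

Finally, our positive results concern the limit of the bounds in exact arithmetic and breadth-first order. They give no rate of convergence, and they do not cover a pure best-first rule, which need not refine boxes around regular points whose objective value exceeds $v^*$.
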